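# Individualized Dynamic Mediation Analysis Without Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation effects can differ between people and change within a person. When mediators outnumber visits, existing methods recover such effects by assuming a few subgroups or latent factors and a sparse outcome model. We show that these structures can be dropped if each person's mechanism persists for a short time. Our main tool is an identity that turns a panel with unknown individual change points into exact replicates of any given visit, without detecting a single change. If the mediator errors have a common unknown density and each person changes at most once, three visits identify the whole distribution of individual mediation effects at the middle visit, for any number of mediators. Two visits do not. With $n$ individuals, $p$ dense mediators and segments of length at least $L$, the minimax rate for the average indirect effect at a given time is $\sqrt{(1+p/L)/n}$. For one individual followed over $H$ visits, it is $\sqrt{(1+p/L)/H}$. We also construct rate-optimal individual intervals and mediator selection rules that remain valid when a working factor model is wrong.

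## 1 Introduction

Mediation analysis asks how much of the effect of an exposure passes through intermediate variables. In epigenetic studies, the answer may depend on both the person and the time. Population regressions then miss even the average indirect effect, since the mean of a product of coefficients differs from the product of their means (Kenny et al., 2003). Two obstacles stand in the way of an individualized analysis.

The first obstacle is that there are *more coefficients than visits*. Xue et al. (2022) reduce the number of coefficients through subgroups. Zhang et al. (2024), whose model is our starting point, let all coefficients depend linearly on a low-dimensional dynamic factor. They recover this factor from a growing number of mediators, assume that it also drives the outcome coefficients, and require sparse outcome loadings. This leaves open whether individualized dynamic effects can be learned when these restrictions fail.

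The literature on random coefficient panels suggests that they cannot. Identification with correlated coefficients ordinarily needs at least as many periods as coefficients, even when the coefficients are constant over time (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012; Botosaru and Powell, 2026a). Botosaru and Powell (2026b) allow fewer periods when the moments of the coefficients do not vary with the regressors. That condition fails in mediation, because the mediators carry the exposure–mediator coefficients, which are dependent on the outcome coefficients.

The second obstacle is *unknown change points*. The theory of Zhang et al. (2024) is developed for known individual partitions of time. In a short panel, jumps of moderate size cannot be located. Hidden Markov methods avoid locating them, but rely on finitely many states or on injectivity conditions (Hu and Shum, 2012; Gassiat et al., 2016). Injectivity fails in our model, as Lemma 1 in the Supplementary Material shows.

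As a motivating example, the methylation study in Zhang et al. (2024) has 112 mediators and three visits. Take a unit exposure. Let $\alpha_t$ and $\beta_t$ be one person's exposure–mediator and mediator–outcome coefficients, $\tau_t$ her total effect, and $\Sigma$ the mediator error covariance. If her errors are independent across visits, then

$$
E\{(M_2-M_1)(Y_2-Y_3)\}=\Sigma\beta_2+(\alpha_2-\alpha_1)(\tau_2-\tau_3).
$$

The last term vanishes if she changes at most once, whenever the change occurs and whatever its size. Given $\Sigma$, three scalar outcomes thus yield an unbiased estimate of all 112 of her outcome coefficients.

Second-moment cancellations of this type are known in income dynamics (Blundell et al., 2008), market microstructure (Li and Linton, 2022), and variance estimation under jumps (Müller and Stadtmüller, 1999). The closest is that of Hao et al. (2021), who estimate a noise variance without bias using only a minimal segment length. We extend the cancellation from second moments to every function of any number of replicates.

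Our contributions are threefold.

First, we prove this replication identity and use it to identify the distribution of individual mediation effects from three visits. We need no low rank, sparsity, Markov property or lower bound on jumps.

Second, we find the minimax rates for dense indirect effects, both for a population and for one individual. They show that unknown change points can rule out consistency in regimes where known change points allow it.

Third, we estimate the error of a given predictor of individual effects, although those effects are never observed. This gives individual intervals and mediator selection, each with a matching lower bound.

Section 2 presents the model and the identification results. Section 3 defines the estimators, Section 4 gives their properties, and Section 5 discusses scope. All proofs are in the Supplementary Material that follows the main text.

## 2 Methodology

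We write $[T]=\{1,\dots,T\}$ and use $\|\cdot\|$ for Euclidean and operator norms. A random vector is $K$-sub-Gaussian if all its unit linear combinations have $\psi_2$-norm at most $K$. Positive constants $c,C$ depend only on $K$ and on the order of the kernel or moment involved. The symbol $\asymp$ denotes equality up to such constants. For a measure $Q$, we write $Qh=\int h\,dQ$.

### 2.1 Motivation and Setup

We observe $n$ independent and identically distributed individuals at $T$ visits, and omit the index $i$ when possible. A visit $O_t=(X_t,M_t,Y_t)$ consists of an exposure, $p$ mediators and an outcome. The structural equations are those of Zhang et al. (2024):

$$
M_t=\alpha_tX_t+\delta_t,\qquad Y_t=\theta_tX_t+\beta_t^\top M_t+\varepsilon_t. \tag{1}
$$

Per unit of exposure, the individual direct effect is $\theta_t$ and the indirect effect through mediator $k$ is $\gamma_{tk}=\alpha_{tk}\beta_{tk}$. The total indirect effect is $\gamma_t=\alpha_t^\top\beta_t$, and the total effect is $\tau_t=\theta_t+\gamma_t$. We replace the latent factor by an unrestricted state.

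**Assumption 1.** Each individual has an unobserved path $S=(S_1,\dots,S_T)$ in a Polish space. The state $S_t$ determines $(\alpha_t,\beta_t,\theta_t)$ and the conditional laws of $X_t,\delta_t,\varepsilon_t$ given $S$, in the same way for all $t$. Given $S$, these $3T$ variables are independent, the errors are centered, and $X_t\ne0$. Uniformly over states, the coefficients are bounded and the errors are sub-Gaussian.

The law of $S$ is arbitrary. All $2p+1$ coefficients may be dependent on each other and on the exposure distribution, so $S_t$ is an unmeasured time-varying confounder.

Let $P_x$ be the law of a visit in state $x$. Let $\ell_t$ be the length of the longest run of consecutive visits that contains $t$ and on which $S$ is constant. For fixed $t$, define

$$
Q_d=E\,P_{S_t}^{\otimes d}.
$$

This is the law of an ideal experiment that freezes each person at time $t$ and measures her $d$ times.

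### 2.2 Exact Replication with Unknown Change Points

Let $h$ be a function of $d$ visits, integrable under every product of $d$ state laws. For a set $J$ of visits, let $U_h(J)$ be the average of $h$ over ordered $d$-tuples of distinct visits in $J$. Given $L\ge d$ and $L\le t\le T-L+1$, put

$$
\mathcal W_j=\{j,\dots,j+L-1\},\qquad \mathcal V_j=\{j,\dots,j+L\}\setminus\{t\},
$$

$$
\mathbb U_th=\sum_{j=t-L+1}^{t}U_h(\mathcal W_j)-\sum_{j=t-L+1}^{t-1}U_h(\mathcal V_j). \tag{2}
$$

**Theorem 1 (Exact replication).** *Suppose that, given $S$, the visits are independent with laws $P_{S_1},\dots,P_{S_T}$.*

*(i) On the event $\{\ell_t\ge L\}$,*

$$
E(\mathbb U_th\mid S)=P_{S_t}^{\otimes d}h.
$$

*In particular, $Q_L$ is identified if $\ell_t\ge L$ almost surely.*

*(ii) We have $\mathbb U_th=\sum_Iw_{t,I}U_h(I)$, where $I$ ranges over the $d$-subsets of $\{s:|s-t|<L\}$, and*

$$
\sum_I|w_{t,I}|=2d-1,\qquad |w_{t,I}|\le CL^{-|I\setminus\{t\}|}.
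$$

Theorem 1 does not use (1), and it puts no restriction on the path outside the segment containing $t$. For $L=2$, it reads

$$
Q_2=\operatorname{Law}(O_{t-1},O_t)+\operatorname{Law}(O_t,O_{t+1})-\operatorname{Law}(O_{t-1},O_{t+1}).
$$

The pattern of signs resembles the shortened inclusion–exclusion formulas of Naiman and Wynn (1992).

Because the total weight does not grow with $L$, the identity is stable when some individuals have short segments. If the mean of $h$ is at most $B$ in absolute value under every product of state laws, then

$$
E\big|E(\mathbb U_th\mid S)-P_{S_t}^{\otimes d}h\big|\le 2dB\,P(\ell_t<L). \tag{3}
$$

### 2.3 Identification from Three Visits

**Theorem 2.** *Let Assumption 1 hold, let $1<t<T$, and let $p\ge1$ be arbitrary.*

*(i) Suppose that $\ell_t\ge2$ almost surely and that $\delta_t$ has an unknown density that does not depend on the state. Then the law of $(O_{t-1},O_t,O_{t+1})$ determines the joint law of $(O_t,\alpha_t,\beta_t)$, as well as $E(\theta_t\mid\alpha_t,\beta_t)$. If the law of $\varepsilon_t$ is also free of the state, it determines the joint law of $(O_t,\alpha_t,\beta_t,\theta_t)$.*

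*(ii) Suppose instead that, in each state, $\delta_t$ has independent atomless coordinates whose laws may depend on the state. If $\ell_t\ge2j$ almost surely and $2j\le t\le T-2j+1$, then $E\gamma_{tk}^j$ is identified for every $k$.*

*(iii) Under the first set of conditions in (i), no two of the three visits determine $E\gamma_t$. Without the condition on $\ell_t$, this mean is not identified for any $T$ and $p$, even with a randomized exposure and $\delta_t\sim N(0,I_p)$.*

Part (i) allows arbitrary dependence among the mediator errors. It identifies the fraction of people helped or harmed through each pathway. It also identifies the conditional distribution of a person's own effects given her visit $O_t$. When $T=3$, the condition $\ell_2\ge2$ says exactly that nobody changes twice.

Part (ii) uses the within-visit independence conditions of Zhang et al. (2024). With $j=1$, it shows that three visits identify every average pathway effect without their factor structure. Part (iii) shows that persistence cannot simply be omitted.

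**Remark 1.** Individual intercepts and covariates can be included. Replace (1) by

$$
M_t=\Gamma_tZ_t+\delta_t,\qquad Y_t=\vartheta_t^\top Z_t+\beta_t^\top M_t+\varepsilon_t,
$$

where $Z_t\in\mathbb R^q$ has first coordinate $X_t$. Replace $X_t\neq0$ by the condition that $q$ independent draws of $Z_t$ from any one state are almost surely linearly independent. Then (i) holds with $2q+1$ visits centered at $t$ and $\ell_t\ge q+1$, and (ii) holds with $(q+1)j$ in place of $2j$. The number of visits still does not depend on $p$. We prove this general version.

## 3 Estimation

We first consider the total indirect effect. Write $\tilde M=M/X$ and define a kernel of three visits,

$$
h_\Omega(O^1,O^2,O^3)=(\tilde M^1)^\top\Omega\,(M^2-X^2\tilde M^3)\,Y^2, \tag{4}
$$

where superscripts label the visits. When all three share a state, its mean is $\alpha^\top\Omega\Sigma\beta$, with $\Sigma=\operatorname{Cov}(\delta)$. As in Kong and Valiant (2018), we estimate an inner product without estimating either vector. For $L\ge3$, the procedure has three steps.

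(i) Split the individuals into two halves. Within each half, average

$$
(M_s-X_s\tilde M_{s-1})(M_s-X_s\tilde M_{s+1})^\top
$$

over individuals and over $s=2,5,8,\ldots$ with $s<T$. Symmetrize, clip the eigenvalues to $[1/K,K]$ with $K$ as in Assumption 2 below, and invert to obtain $\hat\Omega$.

(ii) For individual $i$, compute $\hat\gamma_{it}=\mathbb U_th_{\hat\Omega}$, using $\hat\Omega$ from the other half.

(iii) Average $\hat\gamma_{it}$ over the individuals or visits of interest, and clip the result to $[-K^2,K^2]$.

We next consider a single mediator $k$. Let $g(O_t)$ be a predictor of $\gamma_{tk}$ that uses only the exposure and the other mediators. It may come from a factor model or any other method fitted on separate data. Our targets are the moments of its error,

$$
R_j=E\{\gamma_{tk}-g(O_t)\}^j.
$$

The choice $g=0$ gives the moments of $\gamma_{tk}$. For two visits $O^0,O^1$, put

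$$
W=M_k^0-X^0M_k^1/X^1,\qquad D=Y^0-X^0Y^1/X^1.
$$

Let $\zeta^0,\zeta^1$ be independent copies of $\delta_{tk}$, and let $\omega=\zeta^0-X^0\zeta^1/X^1$. Holding the exposures fixed, let $\Pi_r$ be the polynomial of degree at most $r$ in each argument that satisfies

$$
E\{\Pi_r(a+\zeta^1/X^1,\omega)\,\omega^b\}=a^r\,1\{b=r\},\qquad a\in\mathbb R,\quad b=0,\dots,r. \tag{5}
$$

This is a square linear system that involves only the first $3r$ moments of $\delta_{tk}$. Those moments follow by matching Taylor coefficients in an identity of Kotlarski (1967) type:

$$
\frac{d}{d\lambda}\log Ee^{\lambda\delta_{tk}}=\frac{Q_2(We^{\lambda M_k^0})}{Q_2(e^{\lambda M_k^0})}. \tag{6}
$$

Define

$$
h_j(O^0,O^1)=\sum_{r=0}^j\binom jr\{-g(O^0)\}^{j-r}\,\Pi_r(M_k^1/X^1,W)\,D^r.
$$

Given $u\ge1$, we compute $\hat R_j$ with $L=2$ as follows.

(i) Divide the individuals into $\lceil8u\rceil$ batches of equal even size, as large as possible. If this cannot be done, return zero.

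(ii) In each batch, average $\mathbb U_t$ over one half to estimate the $Q_2$-moments in (6). Solve (5) with the resulting error moments, using zero if the system is singular. Average $\mathbb U_th_j$ over the other half.

(iii) Take the median over batches, and clip it to $[-(2K^2)^j,(2K^2)^j]$.

## 4 Theoretical Properties

Fix $K\ge4$. We begin with the total indirect effect.

**Assumption 2 (Dense effects).** In every state, $1/K\le|X_t|\le K$ and $\|\alpha_t\|,\|\beta_t\|,|\theta_t|\le K$, and the errors are $K$-sub-Gaussian. The covariance $\Sigma$ of $\delta_t$ is unknown, is the same in all states, and has eigenvalues in $[1/K,K]$. Moreover, $P(\ell_s<L)\le\eta$ for every $s\in[T]$.

Every mediator may be active for every person. Apart from $\Sigma$, the error laws may vary with the state. The parameter $\eta$ allows a fraction of segments to be short, and our estimator does not need to know it.

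**Theorem 3 (Minimax rates).** *Let $L\ge3$ and $n\ge2$. Take infima over all estimators and suprema over all models satisfying Assumptions 1 and 2.*

*(i) For $L<t\le T-L$,*

$$
\inf_{\hat\psi}\sup E|\hat\psi-E\gamma_t|\asymp\min\left\{1,\ \eta+\sqrt{\frac{1+p/L}{n}}\right\}.
$$

*(ii) Let $\mathcal H\subseteq\{L+1,\dots,T-L\}$ consist of $H\ge L$ consecutive visits, and let $n\ge L$. For any given individual $i$,*

$$
\inf_{\hat\psi}\sup E\Big|\hat\psi-\frac1H\sum_{t\in\mathcal H}\gamma_{it}\Big|\asymp\min\left\{1,\ \eta+\sqrt{\frac{1+p/L}{H}}\right\}.
$$

*The estimator of Section 3 attains both rates.*

*(iii) Both lower bounds hold when $\Sigma=I_p$ is known. If in addition $\eta=0$ and the change points are revealed, the risk in (i) is at most $C\sqrt{(1+p/L^2)/n}$.*

Take $\eta=0$. By (ii), one person's time-averaged indirect effect can be estimated consistently exactly when $H\to\infty$ and $p=o(HL)$. Thus $p$ may far exceed her number of visits, even though the other individuals contribute only an estimate of $\Sigma$.

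By (i) and (iii), if $n\to\infty$ and $nL\ll p\ll nL^2$, the population effect at time $t$ is uniformly estimable with known change points and not with unknown ones. Rates derived for known partitions therefore do not carry over in general.

We turn to mediator-specific effects.

**Assumption 3 (One pathway).** We have $T=3$, $t=2$ and $P(\ell_t<2)\le\eta$. In every state, $1/K\le|X_t|\le K$ and $|\alpha_{tk}|,|\beta_{tk}|\le K$, the outcome is $K$-sub-Gaussian, and $\delta_{tk}$ is independent of the other mediator errors. The law of $\delta_{tk}$ is unknown, free of the state and $K$-sub-Gaussian, with density at most $K$.

This assumption does not limit $p$ or $\|\alpha_t\|$, so it allows strong latent factors.

**Theorem 4.** *Under Assumptions 1 and 3, if $|g|\le K^2$, then for all $j\ge1$ and $u\ge1$,*

$$
P\left\{|\hat R_j-R_j|>C_j\big(\eta+\sqrt{u/n}\big)\right\}\le e^{-u},
$$

*where $C_j$ depends only on $j$ and $K$.*

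Let $\mathcal A=\{k:P(\gamma_{tk}\ne0)>0\}$ be the set of mediators that transmit an effect for someone. It includes pathways whose individual effects cancel on average. It excludes a mediator that responds to the exposure in some people and affects the outcome only in others.

**Corollary 1 (Intervals and selection).** *Under the conditions of Theorem 4, let $\eta=0$ and $\Delta=C_2\sqrt{u/n}$.*

*(i) Fix $\kappa\in(0,1)$. With probability at least $1-e^{-u}$ over the sample, the intervals*

$$
g(O_t)\pm\{(\hat R_2+\Delta)_+/\kappa\}^{1/2}
$$

*cover $\gamma_{tk}$ for at least a fraction $1-\kappa$ of the population, and have half-length at most $\{(R_2+2\Delta)/\kappa\}^{1/2}$.*

*(ii) Let Assumption 3 hold for all $k$. Take $g=0$ and select the mediators with $\hat R_2>\Delta$. If $E\gamma_{tk}^2>2\Delta$ for all $k\in\mathcal A$, the selected set equals $\mathcal A$ with probability at least $1-pe^{-u}$.*

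The intervals are valid however poor the predictor is, and their length is of order at most $\sqrt{R_2}+n^{-1/4}$. Selection requires $E\gamma_{tk}^2$ to be of order $\sqrt{\log p/n}$. The next theorem shows that the rates $n^{-1/4}$ and $\sqrt{\log p/n}$ cannot be improved.

**Theorem 5.** *Let $\eta=0$.*

*(i) Consider any interval computed from the sample and a new individual's three visits. Suppose that it covers her $\gamma_{tk}$ with probability at least $3/4$ under every model satisfying Assumptions 1 and 3. Then, in a homogeneous Gaussian model with $\alpha_t\equiv\mathbf 1_p$ and $\beta_t\equiv e_k/2$, its length is at least $cn^{-1/4}$ with probability at least $1/4$.*

*(ii) Let $16\le p\le e^n$. Every selection rule fails with probability at least $1/2$ in some model that satisfies Assumption 1, satisfies Assumption 3 for all $k$, and has $\min_{k\in\mathcal A}E\gamma_{tk}^2\ge c\sqrt{\log p/n}$.*

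The model in (i) has rank one, one active mediator and no change points. Intervals shorter than $n^{-1/4}$ must therefore rely on restrictions that the data cannot verify. The same exponent appears for honest confidence sets in regression (Li, 1989). Our notion of coverage across individuals is that of Armstrong et al. (2022).

## 5 Discussion

We close with two remarks. First, identification does not need a strict minimal segment length when the state is a time-homogeneous Markov chain. Suppose that its kernel $\mathsf P$ leaves each state with probability at most $\varrho<1/2$. Then $I-\mathsf P$ has norm at most $2\varrho$ on bounded functions. Expanding $(I-\mathsf P)^J$ gives

$$
\Big|Q_2h-\sum_{s=1}^J(-1)^{s-1}\binom Js Eh(O_t,O_{t+s})\Big|\le(2\varrho)^J\|h\|_\infty.
$$

The law of an infinite panel thus determines $Q_2$, and the conclusions of Theorem 2(i) follow.

Second, some restrictions remain. We assume linear equations within a person and independent visits given the state path. This excludes serially correlated errors and feedback from errors to later states. Theorem 3 concerns bounded $\|\alpha_t\|$. The constants in Theorem 4 are not optimized, and we report no numerical study. Factor models remain useful as a source of accurate predictors $g$, and Theorem 4 measures their accuracy without assuming that they are correct.

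# Supplementary Material

## A Proof of Theorem 1

**Part (i).** The conditional mean of $U_h(J)$ depends only on the multiset of states in $J$. If $\ell_t\ge L$, there is $j^*\in[t-L+1,t]$ such that every visit in $\mathcal W_{j^*}$ has state $S_t$.

For $j<j^*$, the set $\mathcal V_j$ is obtained from $\mathcal W_j$ by replacing $t$ with $j+L$, which lies in $\mathcal W_{j^*}$. The two sets therefore have the same conditional mean.

For $j>j^*$, the set $\mathcal V_{j-1}$ is obtained from $\mathcal W_j$ by replacing $t$ with $j-1\in\mathcal W_{j^*}$. Their conditional means also agree.

These pairs use every negative term of (2) exactly once. Only $\mathcal W_{j^*}$ remains, and its conditional mean is $P_{S_t}^{\otimes d}h$.

**Part (ii).** Let $r=\max I-\min I$. Counting the windows that contain $I$ gives

$$
\binom Ld w_{t,I}=
\begin{cases}
(L-r)_+, & t\in I,\\
(L-r)_+-(L+1-r)_+=-1\{r\le L\}, & t\notin I,\ \min I<t<\max I,\\
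0, & \text{otherwise}.
\end{cases}
$$

The pointwise bound follows from $\binom Ld\ge(L/d)^d$. The positive weights sum to $L\binom{L-1}{d-1}/\binom Ld=d$. All weights sum to one, so their absolute values sum to $2d-1$. ∎

## B Proof of Theorem 2

For parts (i) and (ii), we use the model of Remark 1 and drop $t$. Theorem 1 identifies the law of replicates $O^0,\dots,O^q$ from the same random state. Condition on their regressors $z=(z^0,\dots,z^q)$. There is a unique vector $(c_0,\dots,c_q)$ with $c_0=1$ and $\sum_lc_lz^l=0$. Define the observable contrasts

$$
W=\sum_lc_lM^l=\sum_lc_l\delta^l,\qquad D=\sum_lc_lY^l=\beta^\top W+e,\qquad\text{where } e=\sum_lc_l\varepsilon^l.
$$

**Part (i).** All expectations are conditional on $z$. The $\delta^l$ are independent copies of $\delta$, independent of the state and of the outcome errors. Since they are centered,

$$
\frac{E\{W\exp(\lambda^\top M^0)\}}{E\exp(\lambda^\top M^0)}=\nabla\log E\exp(\lambda^\top\delta). \tag{7}
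$$

This identifies the law of $\delta$. Next put

$$
A=\big(\Gamma z^l,\ \vartheta^\top z^l+\beta^\top\Gamma z^l+\varepsilon^l\big)_{l=1}^q,\qquad
\hat A=(M^l,Y^l)_{l=1}^q=A+(\delta^l,\beta^\top\delta^l)_{l=1}^q.
$$

We show by induction on $|a|$ that $E(A^a\beta^be^m)$ is identified for all multi-indices $a,b$ and all $m\ge0$.

Fix $a$, an integer $r\ge0$ and a polynomial $f$. The expression $(\hat A^a-A^a)D^rf(W)$ is a polynomial in $(A,\beta,e,\delta^0,\dots,\delta^q)$. It is zero if $a=0$, and otherwise its degree in $A$ is less than $|a|$. By independence and the induction hypothesis, its mean is identified. Subtracting this mean from the observable $E\{\hat A^aD^rf(W)\}$ identifies

$$
E\{\Phi(W)f(W)\},\qquad\text{where }\Phi(w)=E\{A^a(\beta^\top w+e)^r\}.
$$

Suppose that two observationally equivalent models give polynomials $\Phi$ and $\Phi'$. Taking $f=\Phi-\Phi'$ yields $E\{f(W)^2\}=0$. Since $W$ has a density, $\Phi=\Phi'$. The coefficients of $\Phi$ are nonzero multiples of the moments with $|b|+m=r$, which completes the induction.

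The vector $(A,\beta,e)$ is sub-Gaussian, so its moments determine its law. The matrix $\Gamma$ is a known function of this vector. So are the variables $B^l=\vartheta^\top z^l+\varepsilon^l$, where for $l=0$ we use $e=\sum_lc_lB^l$. Since

$$
M^0=\Gamma z^0+\delta^0,\qquad Y^0=B^0+\beta^\top M^0,
$$

the law of $(O^0,\Gamma,\beta)$ is identified. The equations $E(B^l\mid\Gamma,\beta)=E(\vartheta\mid\Gamma,\beta)^\top z^l$ identify the conditional mean of $\vartheta$.

If the law of $\varepsilon$ is free of the state, then (7) with $(e,B^0)$ in place of $(W,M^0)$ identifies that law. Divide the moment generating function of $(\Gamma,\beta,B^1,\dots,B^q)$ by those of the errors. This identifies the law of $(\Gamma,\beta,\vartheta)$, and hence its joint law with $O^0$. Integrating over $z$ proves (i).

**Part (ii).** Let $\hat\alpha$ be the first column of $(M^1,\dots,M^q)(z^1,\dots,z^q)^{-1}$. Given the state and $z$, it is unbiased for $\alpha$. Let $\mathcal Z_N$ be the set where $z$ and this inverse both have norm at most $N$, and put

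$$
h_{\epsilon,N}=\hat\alpha_k\,\frac{D}{W_k}\,1\{|W_k|>\epsilon,\ z\in\mathcal Z_N\}.
$$

Given the state and $z$, the variable $D-\beta_kW_k$ is centered and independent of $(\hat\alpha_k,W_k)$. Hence, in state $x$, the mean of $h_{\epsilon,N}$ is

$$
\beta_kE_x\big[\hat\alpha_k1\{|W_k|>\epsilon,\ z\in\mathcal Z_N\}\big].
$$

For fixed $N$, this is bounded uniformly in $x$ and $\epsilon$. Since $W_k$ is atomless, it tends to $\gamma_kP_x(z\in\mathcal Z_N)$ as $\epsilon\to0$.

Theorem 1 identifies the mean of the product of $j$ such kernels on disjoint groups of replicates. Letting $\epsilon\to0$ and then $N\to\infty$ gives $E\gamma_k^j$ by dominated convergence.

**Gaussian states.** All remaining counterexamples and lower bounds use the following states. The exposure is a uniform random sign, $\delta\sim N(0,I_p)$, and $\varepsilon\sim N(0,1-\|\beta\|^2)$. We index a state by $(\alpha,\beta,\tau)$, so that $\theta=\tau-\alpha^\top\beta$. Then $(XM,XY)$ is independent of $X$ and has law

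$$
N\left\{\begin{pmatrix}\alpha\\ \tau\end{pmatrix},\begin{pmatrix}I_p&\beta\\ \beta^\top&1\end{pmatrix}\right\}. \tag{8}
$$

We may therefore treat (8) as the law of $(M,Y)$. We call $(0,0,0)$ the null state.

**Lemma 1.** *There are laws $G_+$ and $G_-$ on Gaussian states that give the same law of one visit, while their means of $\alpha^\top\beta$ differ by a nonzero absolute constant.*

*Proof.* Consider the states $(ae_1,be_1,\tau)$, and let $\phi_{a,b,\tau}$ be the density of $(M_1,Y)$. The other mediators are independent standard normals. Plackett's (1954) identity states that $\partial_b\phi=\partial_a\partial_\tau\phi$.

Take a smooth nonzero function $\chi\ge0$ with compact support in $(0,1)\times(-\frac12,\frac12)\times(-1,1)$. Put $\nu=(\partial_b+\partial_a\partial_\tau)\chi$. Integration by parts in $(a,b,\tau)$ gives

$$
\int\nu=0,\qquad\int\phi_{a,b,\tau}\,\nu=0,\qquad\int ab\,\nu=-\int a\chi<0.
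$$

Normalize the positive and negative parts of $\nu$ to obtain $G_\pm$. ∎

**Part (iii).** Draw $S_{t-1}=S_t$ from $G_\pm$ and let $S_{t+1}$ be null. The laws of $(O_t,O_{t+1})$ and $(O_{t-1},O_{t+1})$ do not depend on the sign, but $E\gamma_t$ does. Reversing time handles the third pair. For the last claim, draw all $T$ states independently from $G_\pm$. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

**Lemma 2.** *For each half of the sample, $E\|\hat\Omega\Sigma-I\|\le C\{\eta+\sqrt{p/(nT)}\}$.*

*Proof.* Given the paths, the $N\ge cnT$ matrices averaged in step (i) are independent. Each has mean

$$
\Sigma+E(X_s^2\mid S)(\alpha_s-\alpha_{s-1})(\alpha_s-\alpha_{s+1})^\top.
$$

The second term has norm at most $C$ and vanishes if $\ell_s\ge2$.

Each unit bilinear form of a summand is a product of two $C$-sub-Gaussian variables. Apply Bernstein's inequality on two $1/4$-nets of the sphere, each of size at most $9^p$ (Vershynin, 2018). The centered average then has expected norm at most $C(\sqrt{p/N}+p/N)$.

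Symmetrizing does not increase the error, and clipping at most doubles it by Weyl's inequality. Finally, $\|\hat\Omega\|\le K$. This gives the claim when $p\le N$, and the claim is trivial otherwise. ∎

**Lemma 3.** *If $\|\Omega\|\le K$, the mean of $h_\Omega$ is bounded by $C$ under any three states. Moreover, for all real weights $(a_t)$,*

$$
\operatorname{Var}\Big(\sum_ta_t\mathbb U_th_\Omega\ \Big|\ S\Big)\le C(1+p/L)\sum_ta_t^2.
$$

*Proof.* Condition on $S$. For any three states, write (4) as $(\tilde M^1)^\top\Omega\xi$, where $\xi=(M^2-X^2\tilde M^3)Y^2$. The vectors $\tilde M^1$ and $\xi$ are independent, and both have second-moment matrices of norm at most $C$. Thus $|Eh_\Omega|\le C$ and $Eh_\Omega^2\le Cp$.

Both $E(h_\Omega\mid O^1)=(\tilde M^1)^\top\Omega E\xi$ and $E(h_\Omega\mid O^2,O^3)=(E\tilde M^1)^\top\Omega\xi$ have second moments at most $C$. By Jensen's inequality, so does the conditional mean of $h_\Omega$ given any single visit.

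It follows that the covariance of $U_{h_\Omega}(I)$ and $U_{h_\Omega}(J)$ is zero for disjoint triples. In absolute value, it is at most $C$ if they share one visit and at most $Cp$ otherwise. With $\bar w_I=\sum_t|a_tw_{t,I}|$, the variance is therefore at most

$$
C\sum_s\Big(\sum_{I\ni s}\bar w_I\Big)^2+Cp\sum_{s<s'}\Big(\sum_{I\ni s,s'}\bar w_I\Big)^2. \tag{9}
$$

Theorem 1(ii) implies $\sum_{I\supseteq J}|w_{t,I}|\le CL^{-|J\setminus\{t\}|}$, since each additional visit other than $t$ can be chosen in at most $2L$ ways.

Put $b_s=|a_s|+L^{-1}\sum_{|t-s|<L}|a_t|$, so that $\|b\|\le3\|a\|$ by Young's inequality. The first inner sum in (9) is at most $Cb_s$. The second is at most $C(b_s+b_{s'})/L$, and it vanishes unless $|s-s'|<2L$. Substituting these bounds proves the lemma. ∎

Now condition on the half that produced $\hat\Omega$. By (3) and (4),

$$
E\big|E(\hat\gamma_{it}\mid S,\hat\Omega)-\gamma_{it}\big|\le C\eta+CE\|\hat\Omega\Sigma-I\|,
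$$

where $S$ is the path of individual $i$.

For (i), Lemma 3 gives $\operatorname{Var}(\hat\gamma_{it}\mid\hat\Omega)\le C(1+p/L)$. Average over the independent individuals in each half, and apply Lemma 2 with $T\ge L$.

For (ii), use Lemma 3 with $a_t=H^{-1}1\{t\in\mathcal H\}$, and apply Lemma 2 with $nT\ge LH$. In both cases, the final clipping supplies the bound by a constant.

For (iii), use the ordinary U-statistic with $\Omega=I_p$ on $L$ visits from the revealed segment. The inner sums in (9) are then at most $C/L$ and $C/L^2$. The conditional variance is at most $C(1/L+p/L^2)$, and variation between individuals adds at most $C$.

### C.2 Lower Bounds

We use the two-point bound (Tsybakov, 2009). If a target takes values $\Delta$ apart under two laws whose total variation distance is at most $1/2$, the average absolute risk is at least $\Delta/4$.

**The term $\eta$.** With probability $\eta$, draw a person's states independently from $G_\pm$. Otherwise keep her null at all visits. The two models satisfy Assumption 2 and have the same observed law. In both (i) and (ii), the expected targets differ by $c\eta$. By Jensen's inequality, one of the two risks is at least $c\eta/2$.

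**A likelihood calculation.** Let $\mu$ be uniform on $\{\pm p^{-1/2}\}^p$. For $v$ in this set, consider the active state $(\lambda v,\lambda v/2,0)$, whose indirect effect is $\lambda^2/2$. Its likelihood ratio $\Lambda_v$ against the null depends only on $x=v^\top M$ and $y=Y$.

The logarithm of $\Lambda_v$ is a quadratic polynomial in $(x,y)$, with coefficients that are smooth in $\lambda$ and vanish at zero. Hence, for $0\le\lambda\le\lambda_0$ with $\lambda_0$ a small absolute constant,

$$
\Lambda_v=1+\lambda x(1+y/2)+O(\lambda^2)\qquad\text{in }L^2\text{ of the null law}.
$$

Expand $\Lambda_v=\sum_m\mathsf H_m(x)f_m(y)$ in orthonormal Hermite polynomials, and put $c_m=Ef_m(Y)^2$. The marginal law of $Y$ is unchanged, so $f_0=1$. The expansion in $\lambda$ gives $c_1\le C\lambda^2$ and $\sum_{m\ge2}c_m\le C\lambda^4$. With $\rho=v^\top v'$, we obtain

$$
0\le\mathcal K(\rho):=E_{\rm null}(\Lambda_v\Lambda_{v'})=1+\sum_{m\ge1}c_m\rho^m\le1+c_1\rho+C\lambda^4\rho^2. \tag{10}
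$$

For $v\sim\mu$, fixed $w$ and any fixed unit vector $v'$, we also use the sub-Gaussian bounds

$$
Ee^{w^\top v}\le e^{\|w\|^2/(2p)},\qquad Ee^{s(v^\top v')^2}\le(1-2s/p)^{-1/2}\quad(0\le s<p/2). \tag{11}
$$

**The population effect.** Take $\lambda=\lambda_0$. Set $t_0=1$ if $t\le2L$, and $t_0=t-L$ otherwise. Each individual draws her own $v\sim\mu$. Under $\mathbb P_0$, she is active on $[t_0,t-1]$. Under $\mathbb P_1$, she is active on $[t_0,t]$. All other visits are null, so every segment has length at least $L$.

Let $\mathcal D$ be her data on $[t_0,t-1]$, and let $\mu_{\mathcal D}$ be the posterior law of $v$. There are fewer than $2L$ such visits, so by (10) the mutual information satisfies

$$
\mathcal I:=E\operatorname{KL}(\mu_{\mathcal D}\|\mu)\le2L\{\mathcal K(1)-1\}\le CL.
$$

The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\int\Lambda_v(O_t)\,\mu_{\mathcal D}(dv)$. Thus

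$$
\chi^2(\mathbb P_1,\mathbb P_0)=E\mathcal K(v^\top v')-1,
$$

where $v,v'$ are independent draws from $\mu_{\mathcal D}$.

We now apply the entropy inequality $\mu_{\mathcal D}f\le\operatorname{KL}(\mu_{\mathcal D}\|\mu)+\log\mu e^f$ together with (11). Let $\bar v=E(v\mid\mathcal D)$. Taking $f(v)=p\,\bar v^\top v$ gives

$$
E\rho=E\|\bar v\|^2\le2\mathcal I/p.
$$

Taking $f(v)=p(v^\top v')^2/4$, with $v'$ held fixed, gives

$$
E\rho^2\le4(\mathcal I+\log\sqrt2)/p.
$$

Since also $|\rho|\le1$, (10) yields $\chi^2(\mathbb P_1,\mathbb P_0)\le C\min(1,L/p)$.

Compare $\mathbb P_0$ with $(1-\pi)\mathbb P_0+\pi\mathbb P_1$. Their $\chi^2$ divergence is $\pi^2\chi^2(\mathbb P_1,\mathbb P_0)$, and their targets differ by $\pi\lambda_0^2/2$. Choose $\pi=c\min\{1,\sqrt{(1+p/L)/n}\}$. For small $c$, the $n$-fold products are within total variation distance $1/2$. This proves the lower bound in (i).

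**The individual effect.** Let the population be an equal mixture of two types. The other individuals carry no information about the type of individual $i$, so the two-point bound applies to her data alone.

Partition $[T]$ into consecutive blocks with lengths in $[L,2L)$. At most $3H/L$ blocks meet $\mathcal H$. Both types are null outside these blocks.

First let one type be null throughout. Let the other be active on these blocks, with an independent $v\sim\mu$ in each block. Take $\lambda^4=c\min\{1,p/(HL)\}$. For a block of length $m$, (10), (11) and the Cauchy–Schwarz inequality give

$$
1+\chi^2=E\mathcal K(\rho)^m\le Ee^{mc_1\rho+Cm\lambda^4\rho^2}\le\exp(CL^2\lambda^4/p),
$$

where now $v,v'$ are independent draws from $\mu$. The product over blocks is at most $\exp(CHL\lambda^4/p)\le e^{Cc}$, which is close to one for small $c$. The targets differ by $\lambda^2/2$, so the risk is at least $c\min\{1,\sqrt{p/(HL)}\}$.

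Next give the two types the states $(e_1,0,0)$ and $(e_1,cH^{-1/2}e_1,0)$ on these blocks. At most $6H$ visits differ, so the Kullback–Leibler divergence is at most $6c^2$. The targets differ by $cH^{-1/2}$. Combining these bounds with the bound $c\eta$ proves (ii).

Every construction has $\Sigma=I_p$, which completes (iii). ∎

## D Proofs of Theorem 4, Corollary 1 and Theorem 5

**Proof of Theorem 4.**

*Step 1: the system (5) is uniformly invertible.* Order the unknown coefficients by their degree in the first argument, and the equations by powers of $a$. The system is block triangular, and each diagonal block is the matrix $(E\omega^{b+b'})_{0\le b,b'\le r}$. For $r=0$, the solution is $\Pi_0=1$.

Let $r\ge1$. The variable $\omega$ has density at most $K$ and lies in a fixed interval $[-C,C]$ with probability at least $3/4$. Let $f$ be a polynomial of degree at most $r$ with unit coefficient vector. By the Remez inequality, the subset of this interval where $|f|\le\epsilon$ has length at most $C\epsilon^{1/r}$. For a small constant $\epsilon$, it follows that $E\{f(\omega)^2\}\ge\epsilon^2/2$.

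The diagonal blocks thus have bounded inverses, and so does the whole system. Its entries are polynomials in $X^0$, $1/X^1$ and the vector $m$ of the first $3j$ moments of $\delta_{tk}$. Hence its solution is bounded and Lipschitz in the moments on a ball of radius $c$ about $m$, uniformly in the exposures.

*Step 2: the kernel is unbiased.* Consider two replicates, and condition on their state and exposures. We have $D=\beta_kW+e$, where $e$ involves only the other mediator errors and the outcome errors. The pair $(e,g(O^0))$ is independent of $(M_k^1,W)$. Expanding $D^r$ and using (5) gives

$$
E\{\Pi_r(M_k^1/X^1,W)D^r\mid e,g(O^0)\}=\alpha_k^r\beta_k^r.
$$

By the binomial theorem, $Q_2h_j=R_j$.

*Step 3: the error of one batch.* Identity (6) holds for the same reason as (7). It makes $m$ a fixed polynomial function of the means $Q_2\{W(M_k^0)^b\}$ and $Q_2\{(M_k^0)^b\}$, for $b<3j$. These kernels have bounded second moments under any pair of states.

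Let $N$ be half the batch size, and put $\epsilon_N=\eta+N^{-1/2}$. We may assume that $\epsilon_N$ is smaller than a constant of our choice, since otherwise clipping proves the theorem. By (3) and Chebyshev's inequality, $\|\hat m-m\|\le C\epsilon_N$ with probability at least $7/8$.

On this event, Step 1 shows that the fitted kernel is bounded by

$$
C(1+|M_k^0|+|M_k^1|+|Y^0|+|Y^1|)^{3j}.
$$

It differs from $h_j$ by at most $C\epsilon_N$ times this envelope, which has bounded second moment under any pair of states. By Step 2 and (3), the average over the second half has conditional bias at most $C\epsilon_N$ and conditional variance at most $C/N$. The batch error is therefore at most $C\epsilon_N$ with probability at least $3/4$.

*Step 4: the median.* By Hoeffding's inequality, at least half of the $\lceil8u\rceil$ batches fail with probability at most $e^{-u}$. Since $N\ge cn/u$, the result follows. If the batches cannot be formed, then $u/n\ge c$ and the bound is trivial. ∎

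**Proof of Corollary 1.** On the event $|\hat R_2-R_2|\le\Delta$, we have $R_2\le\hat R_2+\Delta\le R_2+2\Delta$. Markov's inequality gives (i). A union bound over $k$ gives (ii), because $E\gamma_{tk}^2=0$ for $k\notin\mathcal A$. ∎

**Proof of Theorem 5.** Let $F_{k,b}$ be the law of three visits in the constant Gaussian state $(\mathbf 1_p,be_k,0)$. In this state, $\gamma_{tk}=b$.

Fix $b\in\{0,1/2\}$. The ratio $dF_{k,b'}/dF_{k,b}$ is the exponential of a quadratic polynomial in six Gaussian variables. Its coefficients are smooth in $b'$ and vanish at $b'=b$. The ratio is therefore twice continuously differentiable in $L^2(F_{k,b})$ near $b$.

Put $\bar F_{k,b}=(F_{k,b+\rho}+F_{k,b-\rho})/2$. The first-order terms cancel in this mixture, so for small $\rho$,

$$
\chi^2(F_{k,b\pm\rho},F_{k,b})\le C\rho^2,\qquad\chi^2(\bar F_{k,b},F_{k,b})\le C\rho^4. \tag{12}
$$

For (i), take $b=1/2$ and $\rho=cn^{-1/4}$, and let the population be $\bar F_{k,b}$. Condition on the new individual's effect being $b+\rho$ or $b-\rho$. In either case, (12) shows that the joint law of the sample and her data is within total variation distance $1/8$ of $\mathbb P^*=F_{k,b}^{\otimes(n+1)}$.

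Coverage at least $3/4$ under the mixture therefore implies

$$
\mathbb P^*(b+\rho\in\mathrm{CI})+\mathbb P^*(b-\rho\in\mathrm{CI})\ge\frac32-\frac14.
$$

With $\mathbb P^*$-probability at least $1/4$, the interval contains both points and so has length at least $2\rho$.

For (ii), take $b=0$ and $\rho^4=c\log p/n$. Under $\bar F_{k,0}$, we have $\mathcal A=\{k\}$ and $E\gamma_{tk}^2=\rho^2$. Draw $k$ uniformly from $[p]$. By (12), its mutual information with the sample is at most $Cn\rho^4\le(\log p)/4$. Fano's inequality bounds the average error probability below by

$$
1-\frac14-\frac{\log2}{\log p}\ge\frac12.\qquad∎
$$
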